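\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\usepackage[sort&compress,square,numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mB}{\mathbb{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{frontmatter}
\title{Nonparametric inverse optimal control for indistinguishable agents: tracking does not improve the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inverse optimal control seeks the cost function behind observed optimal behaviour. When a crowd is observed, it is usually unknown which measurement belongs to which agent. This paper determines what the missing information is worth when the state cost is an unknown function. We consider $M$ non-interacting agents with a known quadratic control cost and known invertible linear dynamics that are controllable within a fixed horizon. The state cost is an unknown quadratic form plus an unknown compactly supported function of H\"older smoothness $s>2$, and its Hessian is bounded below by a system-dependent constant. The initial states have an unknown bounded density with compact support, and the final density is bounded below on the region of interest. All states are measured in Gaussian noise of known standard deviation $\sigma\in[0,1]$. We construct an estimator, given by two convex programs, that uses the first snapshot and a single cloud of all later measurements, with neither agent labels nor time stamps. When the bounds defining the model class are large enough, we prove that no estimator with access to the complete labelled trajectories has a smaller worst-case error, up to a constant factor independent of $M$ and $\sigma$. The common minimax rate is explicit and has four regimes, ranging from noiseless interpolation to logarithmic deconvolution.
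\end{abstract}
\end{frontmatter}

\section{Introduction}
Inverse Optimal Control (IOC), which goes back to Kalman \citep{kalman}, asks for an objective under which an observed behaviour is optimal. Most methods start from trajectories. For crowds, flocks and cell populations, however, the raw data are clouds of points. Linking them into trajectories is a problem of its own, and it becomes ambiguous when the measurement error exceeds the distance between neighbours.

Zhang and Ringh \citep{zhangringh} showed that the linking can be bypassed in the Linear-Quadratic (LQ) case. Their semidefinite program depends only on the second moments of the snapshots, and it estimates the state weight consistently. This raises the question of how much is lost by not tracking, in particular when the cost is not known to be quadratic. There are three obstacles to an answer:
\begin{enumerate}
\item A non-quadratic cost gives a nonlinear closed loop. No fixed list of moments describes the population, and the noise cannot be removed by subtracting a covariance.
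\item The control has fewer components than the state in general. The optimality conditions along one trajectory therefore do not determine the gradient of the cost along it.
\item A comparison with tracking needs a lower bound for labelled data. Such data reveal the joint law of the states at all times, including nonlinear effects that the snapshots might hide.
\end{enumerate}

For labelled data, finite-horizon LQ identifiability and consistency were established in \citep{zuh}. Nonlinear problems have been treated through occupation measures \citep{pauwels}, with consistency results in \citep{wang1,wang2}. Matching upper and lower bounds are known for entropy-regularized inverse reinforcement learning with finitely many parameters \citep{schlag}. For unlabelled data, the potentials of interacting particle systems are learned in \citep{weilu}.

The statistical work closest to ours concerns two point clouds. With one time step and identity system matrices, the closed loop is an optimal transport map. Minimax rates for smooth maps from two independent noiseless samples are given in \citep{hutter}. Shuffled monotone regression, in which only the responses are noisy, is studied in \citep{rigolletweed,slawski} for fixed noise and in \citep{durot} for vanishing noise in one dimension. In that model labels matter greatly, since removing them turns a polynomial rate into a logarithmic one \citep{rigolletweed}. In contrast, Li, Cheng and Wong \citep{li} prove that labels do not improve the minimax rate for a near-identity transport on the torus, given two snapshots of particles with bounded mean square displacement. Like us, they use that the sampling fluctuations of the same particles cancel between snapshots. Their model has no measurement noise to be deconvolved, and no control system or common cost over several steps.

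In this work we keep the linear dynamics, the known control cost and the non-interacting agents of \citep{zhangringh}, and let the state cost range over a nonparametric class of smoothness $s>2$. The noise is Gaussian with known level $\sigma\in[0,1]$. Under Assumptions~\ref{ass:sys}--\ref{ass:pe} below, the main contributions are:
\begin{itemize}
\item[(i)] The cost is globally identifiable from the initial distribution and the sum of all later state distributions. Controllability within the horizon is necessary for this.
\item[(ii)] A convex estimator, which uses the first snapshot and the pooled later measurements, recovers the gradient of the cost with root mean square error $O(\Lambda^{1-s})$. The resolution $\Lambda=\Lambda(M,\sigma)$ is defined in \eqref{eq:Lambda}.
\item[(iii)] If the bounds defining the model class are large enough, every estimator based on the labelled noisy trajectories has worst-case error at least of order $\Lambda^{1-s}$. Hence tracking changes the minimax risk by at most a constant factor, uniformly in $M$ and $\sigma$.
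\end{itemize}

Section~\ref{sec:problem} sets up the model and proves identifiability. Sections~\ref{sec:noiseless} and~\ref{sec:noisy} treat exact and noisy observations. Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:rates} discusses the resulting rates, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:} $|\cdot|$ is the Euclidean norm of a vector or tensor, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ are the norms of $L^2(\mR^n)$, $L^\infty(\mR^n)$. The closed ball of radius $r$ about the origin is $\mB_r$. For $r>0$ and $k=\lceil r\rceil-1$, $[f]_r$ is the H\"older seminorm of exponent $r-k$ of the derivatives of order $k$. The norm $\|f\|_{C^r}$ is the maximum of $[f]_r$ and the suprema of the derivatives up to order $k$. The Fourier transform is $\hat f(\xi)=\int e^{-\ii\xi^Tx}f(x)dx$, and its support is the spectrum of $f$. Positive constants $c,C$ may change between occurrences. They depend on $A,B,N,s,L,R$, but never on $M$, $\sigma$ or the unknown parameters.

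\section{Problem formulation and identifiability}\label{sec:problem}
Each agent $i=1,\ldots,M$ starts at a state $x=x_1^i\in\mR^n$ and chooses $u=(u_1,\ldots,u_{N-1})$ to solve
\begin{subequations}\label{eq:forward}
\begin{align}
\min_u\;\;& J_q(x,u):=\tfrac12|u|^2+\sum_{t=2}^N q(x_t)\\
\text{s.t.}\;\;& x_{t+1}=Ax_t+Bu_t,\quad x_1=x.
\end{align}
\end{subequations}
Thus $x_t=A^{t-1}x+G_tu$, where
\[
G_t=[A^{t-2}B,\ldots,AB,B,0,\ldots,0].
\]
Let $G$ be obtained by stacking $G_2,\ldots,G_N$, and put $\kappa=1/(2\|G\|^2)$. Sums over $t$ run from $2$ to $N$ unless stated otherwise. We fix $s>2$, $L,R\ge1$ and $\Omega=[-2,2]^n$.

\begin{assumption}[Dynamics]\label{ass:sys}
$A$ is invertible and $G_N$ has rank $n$.
\end{assumption}

\begin{assumption}[Cost]\label{ass:cost}
The true cost $\bar q$ belongs to the set $\cQ$ of functions $q(x)=\frac12x^TQx+g(x)$ such that $0\preceq Q\preceq LI$, $g$ is supported in $[-1,1]^n$, $\|g\|_{C^s}\le L$, and $\nabla^2q\succeq-\kappa I$.
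\end{assumption}

\begin{assumption}[Population]\label{ass:pe}
The initial states are i.i.d.\ with an unknown density $\rho\le L$ supported in $\mB_R$. The density of the optimal final state $x_N^i$ is at least $1/L$ on $\Omega$.
\end{assumption}

The rank condition holds if $(A,B)$ is controllable and $N\ge n+1$. The set $\cQ$ is convex, and it is compact for $C^2$ convergence on bounded sets. It contains LQ costs as well as some nonconvex costs. No smoothness is required of $\rho$. We denote by $\Theta$ the set of pairs $(\bar q,\rho)$ satisfying Assumptions~\ref{ass:cost} and~\ref{ass:pe}.

The measurements are
\[
y_t^i=x_t^i+\sigma v_t^i,\qquad t=1,\ldots,N,
\]
where $\sigma\in[0,1]$ is known, and the $v_t^i$ are standard Gaussian vectors, independent of each other and of the states. We compare three kinds of data, each a function of the preceding one:
\begin{itemize}
\item \emph{tracked data}: the array $(y_t^i)_{t,i}$;
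\item \emph{snapshots}: for each $t$, the unordered collection $\{y_t^i\}_i$;
\item \emph{pooled data}: the unordered collection $\{y_1^i\}_i$, and the unordered collection of all $y_t^i$ with $t\ge2$.
\end{itemize}
Errors are measured by $\|p\|_\Omega:=\|\nabla p\|_{L^2(\Omega)}$. This is a norm on the span of $\cQ$.

\begin{problem}\label{pro:main}
Determine the order in $(M,\sigma)$ of
\[
\inf_{q^*}\sup_{(\bar q,\rho)\in\Theta}\big(\mE\|q^*-\bar q\|_\Omega^2\big)^{1/2},
\]
where $q^*$ ranges over the estimators based on tracked data, snapshots or pooled data. These three minimax risks are denoted by $\cR_{\rm track}\le\cR_{\rm snap}\le\cR_{\rm pool}$.
\end{problem}

We first record the regularity of the closed loop.

\begin{lemma}\label{lem:flow}
For $q\in\cQ$ it holds that $\frac12I\preceq\nabla_u^2J_q\preceq CI$, and the minimizer $u^q(x)$ of \eqref{eq:forward} satisfies $|u^q(x)|\le C(1+|x|)$. Each map $\Phi_t^q(x)=A^{t-1}x+G_tu^q(x)$ is a bijection of $\mR^n$. Its Jacobian and that of its inverse have $C^{s-2}$ norm at most $C$.
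\end{lemma}
\begin{pf}
The Hessian is $I+\sum_tG_t^T\nabla^2q(x_t)G_t\succeq I-\kappa G^TG\succeq\frac12I$, and it is bounded. Hence $|u^q(x)|\le2|\nabla_uJ_q(x,0)|\le C(1+|x|)$, and optimality is equivalent to
\begin{equation}\label{eq:foc}
u+\sum_tG_t^T\nabla q(x_t)=0.
\end{equation}
Implicit differentiation gives
\[
\nabla u^q=-(\nabla_u^2J_q)^{-1}\sum_tG_t^T\nabla^2q(\Phi_t^q)A^{t-1}.
\]
Since $\nabla^2q$ is bounded in $C^{s-2}$, this shows first that $\Phi_t^q$ is Lipschitz and then, by repeated differentiation, that $\nabla\Phi_t^q$ is bounded in $C^{s-2}$.

Condition \eqref{eq:foc} and the dynamics are equivalent to $\zeta_N=\nabla q(x_N)$, $u_t=-B^T\zeta_{t+1}$ and
\begin{equation}\label{eq:back}
\begin{aligned}
x_t&=A^{-1}(x_{t+1}+BB^T\zeta_{t+1}),\\
\zeta_t&=\nabla q(x_t)+A^T\zeta_{t+1}.
\end{aligned}
\end{equation}
Every $x_N$ is therefore the end point of exactly one optimal trajectory, which is a Lipschitz function of $x_N$. So $\Phi_N^q$ is a bi-Lipschitz bijection. The same holds for the end-point map $\Phi'$ of the problem started at time $t$. The principle of optimality gives $\Phi_t^q=(\Phi')^{-1}\circ\Phi_N^q$, which is thus bi-Lipschitz too. The inverse function theorem gives the remaining bound. \qed
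\end{pf}

From now on $\bar u=u^{\bar q}$ and $\Phi_t=\Phi_t^{\bar q}$. For $p=q-\bar q$ with $q\in\cQ$, define
\[
E_p(x):=\sum_tG_t^T\nabla p(\Phi_t(x))=\nabla_uJ_q(x,\bar u(x)),
\]
where the equality follows from \eqref{eq:foc}. Let $V_q(x)=\min_uJ_q(x,u)$. One gradient step from $\bar u(x)$ shows that
\begin{equation}\label{eq:gap}
J_q(x,\bar u(x))-V_q(x)\ge c|E_p(x)|^2.
\end{equation}
Along one trajectory, $E_p$ sees only some components of $\nabla p$. The population supplies the others, because different agents pass through the same point at different times. The next lemma is a quantitative, nonparametric form of the backward induction in \citep[Thm.~2.1]{zuh}.

\begin{lemma}\label{lem:obs}
Under Assumptions~\ref{ass:sys} and~\ref{ass:cost}, for all $p\in\cQ-\bar q$,
\[
\|p\|_\Omega\le C\|E_p\circ\Phi_N^{-1}\|_{L^2(\Omega)}.
\]
\end{lemma}
\begin{pf}
Outside $[-1,1]^n$ we have $\nabla p(x)=\Delta Q\,x$ for a constant matrix $\Delta Q$. Hence, for every matrix $W$ with $n$ rows and every radius $r$,
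\begin{equation}\label{eq:extend}
\begin{aligned}
&\|W^T\Delta Q\|+\|W^T\nabla p\|_{L^2(\mB_r)}\\
&\qquad\le C_r\|W^T\nabla p\|_{L^2(\Omega)}.
\end{aligned}
\end{equation}
Put $a_j=\|(A^jB)^T\nabla p\|_{L^2(\Omega)}$ for $j=0,\ldots,N-2$. The block of $E_p$ that corresponds to $u_{N-1-j}$ is
\[
(A^jB)^T\nabla p(x_N)+\sum_{l=0}^{j-1}(A^lB)^T\nabla p(x_{N-j+l}).
\]
The maps $x_N\mapsto x_t$ are bi-Lipschitz and send $\Omega$ into a fixed ball. Taking the $L^2$ norm over $x_N\in\Omega$, changing variables in the sum and using \eqref{eq:extend}, we get
\[
a_j\le\|E_p\circ\Phi_N^{-1}\|_{L^2(\Omega)}+C\sum_{l<j}a_l.
\]
By induction every $a_j$ is at most $C\|E_p\circ\Phi_N^{-1}\|_{L^2(\Omega)}$. The rank condition gives $\|p\|_\Omega\le C\sum_ja_j$. \qed
\end{pf}

Let $m_q$ be the sum over $t\ge2$ of the laws of $\Phi_t^q(x)$ when $x$ has density $\rho$.

\begin{proposition}[Identifiability]\label{prop:id}
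Under Assumptions~\ref{ass:sys}--\ref{ass:pe}, for every $q\in\cQ$,
\[
\int(q-\bar q)\,d(m_{\bar q}-m_q)\ge c\|q-\bar q\|_\Omega^2.
\]
In particular, $m_q=m_{\bar q}$ implies $q=\bar q$. If $G_N$ has rank less than $n$, two different costs in $\cQ$ generate the same trajectories.
\end{proposition}
\begin{pf}
The left-hand side is the integral against $\rho$ of
\[
[J_q(x,\bar u)-V_q(x)]+[J_{\bar q}(x,u^q)-V_{\bar q}(x)].
\]
The second bracket is nonnegative. For the first, use \eqref{eq:gap}, Assumption~\ref{ass:pe} and Lemma~\ref{lem:obs}. If $b^TG_N=0$ for a unit vector $b$, then no $b^Tx_t$ depends on $u$. The costs $0$ and $\frac12(b^Tx)^2$ then have the same minimizers. \qed
\end{pf}

The exchange of two minimizers in this proof is the argument of Hohenberg and Kohn \citep{hk}. The use of accumulated state statistics in IOC goes back at least to \citep{abbeel}.

\section{IOC from pooled data in the noiseless case}\label{sec:noiseless}
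Let $\mu_t=M^{-1}\sum_i\delta_{x_t^i}$ be the empirical measure of the states at time $t$. A natural measure of fit for a candidate $q$ is the average suboptimality $J_q(x,\bar u)-V_q(x)$ of the agents. Their control energy is unobserved, but it does not depend on $q$. Dropping it leaves
\begin{equation}\label{eq:H}
H(q):=\sum_t\int q\,d\mu_t-\int V_q\,d\mu_1 .
\end{equation}
This function depends only on the pooled data. It is convex, since $V_q$ is a minimum of affine functions of $q$. For quadratic $q$ it is, up to a factor, the objective of \citep{zhangringh} evaluated at the Riccati solution. For $N=2$ and $A=B=I$ it is the semidual of optimal transport used in \citep{hutter}.

To analyse \eqref{eq:H} we need Lemma~\ref{lem:obs} for a finite population. The proof adapts local polynomial approximation to the gaps in the sample, in the spirit of \citep{krieg}.

\begin{lemma}[Persistent excitation]\label{lem:pe}
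Under Assumptions~\ref{ass:sys}--\ref{ass:pe}, there is a random variable $S$ with $\mE S^2\le CM^{-2(s-1)/n}$ such that, almost surely, for all $p\in\cQ-\bar q$,
\[
\|p\|_\Omega^2\le C\int|E_p|^2d\mu_1+S^2.
\]
\end{lemma}
\begin{pf}
The function $w=E_p\circ\Phi_N^{-1}$ is bounded in $C^{s-1}(\Omega)$, uniformly in $p$, and $\int|w|^2d\mu_N=\int|E_p|^2d\mu_1$. By Lemma~\ref{lem:obs} it suffices to bound $\int_\Omega|w|^2dx$.

By Markov's inequality for polynomials, there is an integer $k\ge2$ with the following property. If a cube is divided into $k^n$ equal subcubes and one point is chosen in each, then the supremum on the cube of $|\pi|$, for any polynomial $\pi$ of degree less than $s$, is at most twice its maximum at the chosen points.

Call a dyadic subcube $I$ of $\Omega$ \emph{full} if each of its $k^n$ subcubes $I'$ has $\mu_N(I')\ge{\rm vol}(I')/(2L)$. By Chernoff's bound, a cube of side $r_I$ fails to be full with probability at most $Ce^{-cMr_I^n}$.

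On a full cube, choose in each $I'$ the sample point at which $|w|$ is smallest. The function $w$ differs from a Taylor polynomial by at most $Cr_I^{s-1}$ on $I$. Therefore
\begin{equation}\label{eq:full}
\int_I|w|^2dx\le C\int_I|w|^2d\mu_N+Cr_I^{n+2s-2}.
\end{equation}
If $\Omega$ is full, start from it and subdivide a cube whenever all its dyadic children are full. The process stops, since the sample points are almost surely distinct. It yields a partition into full cubes, each of which has a child that is not full. Summing \eqref{eq:full} proves the inequality with
\[
S^2=C\sum_{I\text{ not full}}r_I^{n+2s-2}.
\]
If $\Omega$ is not full, the inequality holds because $\|p\|_\Omega\le C$. Finally, summing over dyadic side lengths $r$ gives
\[
\mE S^2\le C\sum_r r^{2s-2}e^{-cMr^n}\le CM^{-2(s-1)/n}.
\]
This completes the proof. \qed
\end{pf}

\begin{theorem}\label{thm:noiseless}
Under Assumptions~\ref{ass:sys}--\ref{ass:pe} and with $\sigma=0$, any minimizer $q^*$ of $H$ over $\cQ$ satisfies $\mE\|q^*-\bar q\|_\Omega^2\le CM^{-2(s-1)/n}$.
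\end{theorem}
\begin{pf}
We have
\[
0\ge H(q^*)-H(\bar q)=\int[J_{q^*}(x,\bar u)-V_{q^*}(x)]\,d\mu_1.
\]
By \eqref{eq:gap}, $E_{q^*-\bar q}$ vanishes at all initial states. Now apply Lemma~\ref{lem:pe}. \qed
\end{pf}

\section{IOC from pooled data in the noisy case}\label{sec:noisy}
Assumptions~\ref{ass:sys}--\ref{ass:pe} are in force throughout this section, and $M\ge4$. Define the \emph{resolution} $\Lambda=\Lambda(M,\sigma)$ as the largest number such that
\begin{equation}\label{eq:Lambda}
\begin{gathered}
\Lambda^n\le M\quad\text{and}\quad\sigma^2\Lambda^{2s-2+n}e^{\cE}\le M,\\
\text{where }\;\cE=\min\{\sigma^2\Lambda^2,\Lambda\}\log(e+\sigma^2\Lambda).
\end{gathered}
\end{equation}
Since $M\ge4$ and $\sigma\le1$, we have $\Lambda\ge1$.

We first explain the idea of the estimator. Sampling fluctuations are transported from $\mu_1$ to $\mu_t$ by the closed loop, and they cancel in \eqref{eq:H}. To keep this cancellation, we deconvolve towards the \emph{empirical} measures $\mu_t$ rather than their expectations. This can be done for frequencies up to order $\Lambda$. The candidate costs can be restricted to those frequencies, but their compositions with $\Phi_t$ cannot. The main step of the analysis is to show that the higher frequencies created by the closed loop are harmless if the data band is wider than the cost band by a fixed factor.

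By Lemma~\ref{lem:flow} we can fix $U$ such that $|u^q(x)|\le U-1$ for $q\in\cQ$ and $x\in\mB_R$. Fix $R_1$ such that $\mB_{R_1}$ contains $\Omega$ and all states of trajectories with $x\in\mB_R$ and $|u|\le U$. The two bandwidths are
\[
\lambda=\frac{\Lambda}{20R_1+2},\qquad\omega=\frac{\lambda}{C_0},
\]
where the constant $C_0\ge2$ is chosen in Lemma~\ref{lem:comp}.

\subsection{Deconvolution of the empirical measures}
For a function $\varphi$ on $\mB_\lambda$, and for $f\in L^2$ with spectrum in $\mB_\lambda$, let
\begin{align*}
\|\varphi\|_\lambda^2&=(2\pi)^{-n}\int_{\mB_\lambda}|\varphi(\xi)|^2|\xi|^{-2}d\xi,\\
\langle f,\varphi\rangle&=(2\pi)^{-n}\int_{\mB_\lambda}\hat f(\xi)\overline{\varphi(\xi)}\,d\xi.
\end{align*}
For a finite signed measure $\mu$ we then have
\begin{equation}\label{eq:dual}
\langle f,\hat\mu\rangle=\int f\,d\mu,\qquad|\langle f,\varphi\rangle|\le\|\nabla f\|_2\|\varphi\|_\lambda.
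\end{equation}
We estimate $\hat\mu_t$ by $\varphi_t(\xi)=M^{-1}\sum_i\psi_\xi(y_t^i)$, where
\[
\psi_\xi(y)=\begin{cases}
e^{\sigma^2|\xi|^2/2-\ii\xi^Ty},&\sigma^2\Lambda\le1,\\
\mE\,\pi_\xi(y+\ii\sigma v),&\sigma^2\Lambda>1.
\end{cases}
\]
Here $v$ is standard Gaussian, $\pi_\xi(x)=\sum_{j=0}^k(-\ii\xi^Tx)^j/j!$ and $k=\lceil e^2R_1\lambda\rceil$. The first case is Fourier deconvolution. The second uses the Hermite moment estimates familiar from Gaussian mixtures \citep{wuyang}.

\begin{lemma}\label{lem:deconv}
The error $\eta=\sum_{t=1}^N\|\varphi_t-\hat\mu_t\|_\lambda$ satisfies $\mE\eta^2\le C\Lambda^{2-2s}$.
\end{lemma}
\begin{pf}
Condition on the states. If $\sigma^2\Lambda\le1$, then $\varphi_t(\xi)$ is unbiased, with variance
\[
(e^{\sigma^2|\xi|^2}-1)/M\le\sigma^2|\xi|^2e^{\cE}/M.
\]
Hence $\mE\eta^2\le C\sigma^2\Lambda^ne^{\cE}/M$, and \eqref{eq:Lambda} applies.

If $\sigma^2\Lambda>1$, then $\cE=\Lambda\log(e+\sigma^2\Lambda)$ and $M\ge e^{\cE}$. The mean value property of polynomials on $\mathbb C^n$ gives $\mE\psi_\xi(x+\sigma v)=\pi_\xi(x)$. For $|x|\le R_1$ and $|\xi|\le\lambda$, the bias is therefore at most
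\[
\frac{(R_1|\xi|)^{k+1}}{(k+1)!}\le R_1|\xi|\Big(\frac{eR_1\lambda}{k}\Big)^k\le R_1|\xi|e^{-k}.
\]
By the Hermite expansion in $v$, the variance of one term is
\begin{align*}
\sum_{j=1}^k\frac{\sigma^{2j}|\nabla^j\pi_\xi(x)|^2}{j!}
&\le|\xi|^2e^{2R_1\lambda}\sum_{j=0}^{k-1}\frac{(\sigma^2\lambda^2)^j}{j!}\\
&\le|\xi|^2e^{(2R_1+1)\lambda}(e+\sigma^2\lambda)^{k-1}.
\end{align*}
By the choice of $\lambda$ this is at most $|\xi|^2e^{\cE/2}$. Dividing by $M$ and using $\cE\ge\Lambda$, we get $\mE\eta^2\le C\Lambda^ne^{-c\Lambda}\le C\Lambda^{2-2s}$. \qed
\end{pf}

\subsection{The estimator}
Fix a radial Schwartz function $K$ with $0\le\hat K\le1$, $\hat K=1$ on $\mB_1$ and $\hat K=0$ outside $\mB_2$. Write $K_a(x)=a^nK(ax)$. All moments of $K$ of positive order vanish, so Taylor's formula gives
\begin{equation}\label{eq:jackson}
\|K_a*F-F\|_\infty\le C_ra^{-r}[F]_r.
\end{equation}
Let $\chi$ be smooth, equal to one on $\mB_{R_1}$ and supported in $\mB_{R_1+1}$. Define
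\[
\cT q=K_\omega*(\chi q),\qquad V_f^U(x)=\min_{|u|\le U}J_f(x,u).
\]
Inserting a signed estimate of $\mu_1$ in \eqref{eq:H} would destroy convexity. We therefore first let $\nu$ solve
\begin{subequations}\label{eq:est}
\begin{equation}\label{eq:est1}
\begin{aligned}
&\underset{\nu}{\text{minimize}}&&\|\hat\nu-\varphi_1\|_\lambda^2\\
&\text{subject to}&&\nu\text{ a probability measure on }\mB_R,
\end{aligned}
\end{equation}
and then let $q^*$ solve
\begin{equation}\label{eq:est2}
\begin{aligned}
&\underset{q}{\text{minimize}}&&\Big\langle\cT q,\sum_t\varphi_t\Big\rangle-\int V^U_{\cT q}\,d\nu\\
&\text{subject to}&&q\in\cQ.
\end{aligned}
\end{equation}
\end{subequations}
Both programs are convex, and $\varphi_1$ and $\sum_t\varphi_t$ are functions of the pooled data. The objectives are continuous and the feasible sets are compact, so measurable minimizers exist. Since $\mu_1$ is feasible in \eqref{eq:est1},
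\begin{equation}\label{eq:nu}
\|\hat\nu-\hat\mu_1\|_\lambda\le2\eta.
\end{equation}

\subsection{Error analysis}
Put $\delta=\omega^{1-s}$ and $\alpha=\min\{s-2,1\}$. For $p\in\cQ-\bar q$, let
\[
f=\cT p,\quad\Psi_t=K_\omega*\Phi_t,\quad\tilde E_p=\sum_tG_t^T(\nabla f)\circ\Psi_t.
\]
The function $f$ has spectrum in $\mB_{2\omega}$, and
\begin{equation}\label{eq:f}
\|f\|_{C^s}+\|\nabla^2f\|_2\le C,\qquad\|\nabla f\|_2\le C\|p\|_\Omega.
\end{equation}
The last bound follows from \eqref{eq:extend}, because $p$ is a quadratic form where $\nabla\chi\ne0$. By \eqref{eq:jackson} and Lemma~\ref{lem:flow},
\begin{equation}\label{eq:approx}
\begin{gathered}
\|\Psi_t-\Phi_t\|_\infty\le C\delta,\quad\|\nabla\Psi_t-\nabla\Phi_t\|_\infty\le C\omega^{-\alpha},\\
|\nabla(\cT q-q)|\le C\delta\text{ on }\mB_{R_1}\text{ for all }q\in\cQ.
\end{gathered}
\end{equation}
Consequently $|\tilde E_p-E_p|\le C\delta$ on $\mB_R$.

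\begin{lemma}\label{lem:comp}
There are constants $C_0$ and $\omega_0$ such that the following holds for $\omega\ge\omega_0$ and all $p\in\cQ-\bar q$. If $F=f\circ\Psi_t$ or $F=|\tilde E_p|^2$, then
\[
\Big|\int F\,d(\nu-\mu_1)\Big|\le C\eta\|p\|_\Omega+C\delta^2.
\]
\end{lemma}
\begin{pf}
For $\omega_0\ge2$ large, \eqref{eq:approx} shows that $\Psi_t$ is uniformly bi-Lipschitz. A change of variables and \eqref{eq:f} give $F\in L^2$ and $\|\nabla F\|_2\le C\|p\|_\Omega$. For the second choice of $F$ we use here that $\nabla\tilde E_p$ is bounded. By \eqref{eq:dual} and \eqref{eq:nu}, applied to $K_{\lambda/2}*F$, it suffices to prove
\begin{equation}\label{eq:tail}
\|F-K_{\lambda/2}*F\|_\infty\le C\delta^2.
\end{equation}

A bounded function $h$ with spectrum in $\mB_a$ extends to an entire function with $|h(x+\ii y)|\le e^{a|y|}\|h\|_\infty$; see \citep[Ch.~6]{boas}, applied on lines. Consider the tube $|y|\le\tau$, where $\tau=\alpha\log\omega/(4\omega)$, and write
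\[
\nabla\Psi_t=K_{\sqrt\omega}*\nabla\Phi_t+(K_\omega-K_{\sqrt\omega})*\nabla\Phi_t.
\]
On the tube, the first term is at most $Ce^{2\sqrt\omega\tau}\le C$. By \eqref{eq:jackson}, the second is at most $C\omega^{-\alpha/2}e^{2\omega\tau}=C$. Hence $|{\rm Im}\,\Psi_t|\le C_1\tau$ on the tube, with $C_1$ independent of $C_0$. Both $f\circ\Psi_t$ and $\tilde E_p^T\tilde E_p$ are thus holomorphic there, and bounded by $Ce^{4\omega C_1\tau}=C\omega^{C_1\alpha}$.

By Cauchy's inequality, every derivative of $F$ of order $j$ along real unit vectors is bounded on $\mR^n$ by $C(j/\tau)^j\omega^{C_1\alpha}$. Let $\mathcal K$ denote convolution with $K_{\lambda/4}$. It commutes with derivatives, and
\[
\|(I-\mathcal K)h\|_\infty\le\frac{C_2}{\lambda}\sup_{|b|=1}\|\partial_bh\|_\infty,
\]
where $C_2=4\int|x||K(x)|dx$. Iterating $j=\lfloor\lambda\tau/(eC_2)\rfloor$ times gives
\begin{align*}
\|(I-\mathcal K)^jF\|_\infty&\le Ce^{-j}\omega^{C_1\alpha}\\
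&\le C\omega^{C_1\alpha-C_0\alpha/(4eC_2)}.
\end{align*}
We choose $C_0$ so that the last exponent is at most $2-2s$. The function $F-(I-\mathcal K)^jF$ has spectrum in $\mB_{\lambda/2}$, so convolution with $K_{\lambda/2}$ leaves it unchanged. This proves \eqref{eq:tail}. \qed
\end{pf}

Replacing $\Psi_t$ by $\Phi_t$ through a uniform bound would cost $C\delta$, which is too much. The next lemma shows that this error is of second order.

\begin{lemma}\label{lem:transfer}
For $\omega\ge\omega_0$ there is a random variable $\Xi\ge0$ with $\mE\Xi^2\le C$ such that, for all $p\in\cQ-\bar q$,
\begin{align*}
&\Big|\int f\circ\Phi_t\,d(\nu-\mu_1)\Big|\\
&\qquad\le C\big((\eta+\delta\Xi)\|p\|_\Omega+\delta\eta+\delta^2\big).
\end{align*}
\end{lemma}
\begin{pf}
Let $w=(\nabla f)\circ\Phi_t$. By Taylor's formula,
\[
|f\circ\Psi_t-f\circ\Phi_t|\le C\delta|w|+C\delta^2.
\]
In view of Lemma~\ref{lem:comp}, it remains to show that
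\begin{equation}\label{eq:w}
\int|w|\,d(\nu+\mu_1)\le C(\Xi\|p\|_\Omega+\eta+\delta).
\end{equation}
By \eqref{eq:f} and Lemma~\ref{lem:flow}, $\|w\|_{C^{s-1}}+\|\nabla w\|_2\le C$ and $\|w\|_2\le C\|p\|_\Omega$.

The function $K_{1/4}$ is positive on $\mB_1$. Let $\Pi$ be a multiple of its square with $\Pi\ge1$ on $\mB_1$, and put $\Pi_\omega(x)=\omega^n\Pi(\omega x)$ and $h=\Pi_\omega*|w|$. Then $h$ has spectrum in $\mB_\omega$, and $\|\nabla h\|_2\le C$.

On the ball of radius $1/\omega$ about a point $x$, the function $w$ is within $C\delta$ of its Taylor polynomial at $x$. The modulus of that polynomial at $x$ is at most $C$ times its average modulus on the ball. Hence $|w|\le Ch+C\delta$ everywhere.

With $\Xi=\|\Pi_\omega*\mu_1\|_2$, the Cauchy--Schwarz inequality gives $\int h\,d\mu_1\le C\Xi\|p\|_\Omega$. By \eqref{eq:dual} and \eqref{eq:nu}, $\int h\,d\nu\le\int h\,d\mu_1+C\eta$. This proves \eqref{eq:w}. Finally,
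\[
\mE\Xi^2\le\|\Pi_\omega*\rho\|_2^2+\|\Pi_\omega\|_2^2/M\le C(1+\omega^n/M),
\]
which is bounded by \eqref{eq:Lambda}. \qed
\end{pf}

We can now prove the upper bound.

\begin{theorem}[Upper bound for pooled data]\label{thm:upper}
Under Assumptions~\ref{ass:sys}--\ref{ass:pe}, for all $M\ge4$ and $\sigma\in[0,1]$, the estimator \eqref{eq:est} satisfies
\[
\mE\|q^*-\bar q\|_\Omega^2\le C\Lambda^{2-2s}.
\]
\end{theorem}
\begin{pf}
If $\omega<\omega_0$, then $\Lambda\le C$ and the claim follows from the boundedness of $\cQ$. Otherwise let $p=q^*-\bar q$, $f^*=\cT q^*$ and $\bar f=\cT\bar q$, so that $f=f^*-\bar f$. Fix $x\in\mB_R$.

By \eqref{eq:approx}, the gradient $\nabla_uJ_{f^*}(x,\bar u)$ is within $C\delta$ of $E_p(x)$. This gradient and the Hessian of $J_{f^*}$ are bounded. A gradient step from $\bar u$ with a small fixed step size stays in $\{|u|\le U\}$, and gives
\[
V^U_{f^*}(x)\le J_{f^*}(x,\bar u)-c|E_p(x)|^2+C\delta^2.
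\]
For $|u|\le U$, strong convexity of $J_{\bar q}$ and \eqref{eq:approx} give
\begin{align*}
J_{\bar f}(x,u)-J_{\bar f}(x,\bar u)&\ge\tfrac14|u-\bar u|^2-C\delta|u-\bar u|\\
&\ge-C\delta^2.
\end{align*}
Combining the two estimates,
\begin{equation}\label{eq:value}
V^U_{f^*}-V^U_{\bar f}\le\sum_tf\circ\Phi_t-c|E_p|^2+C\delta^2\quad\text{on }\mB_R.
\end{equation}
On the other hand, optimality in \eqref{eq:est2}, together with \eqref{eq:dual} and \eqref{eq:f}, yields
\begin{align*}
\int(V^U_{f^*}-V^U_{\bar f})\,d\nu&\ge\sum_t\langle f,\varphi_t\rangle\\
&\ge\sum_t\int f\circ\Phi_t\,d\mu_1-C\eta\|p\|_\Omega.
\end{align*}
Here we used that $\mu_t$ is exactly the image of $\mu_1$ under $\Phi_t$. Integrating \eqref{eq:value} against $\nu$ and applying Lemma~\ref{lem:transfer}, we obtain
\[
\int|E_p|^2d\nu\le C\big((\eta+\delta\Xi)\|p\|_\Omega+\delta\eta+\delta^2\big).
\]
Since $|\tilde E_p-E_p|\le C\delta$ on $\mB_R$, Lemma~\ref{lem:comp} with $F=|\tilde E_p|^2$ gives
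\[
\int|E_p|^2d\mu_1\le4\int|E_p|^2d\nu+C\eta\|p\|_\Omega+C\delta^2.
\]
Insert these two bounds in Lemma~\ref{lem:pe}, and absorb the terms linear in $\|p\|_\Omega$ by Young's inequality. The result is
\[
\|p\|_\Omega^2\le C(\eta^2+\delta^2\Xi^2+\delta^2+S^2).
\]
Now take expectations, and use Lemma~\ref{lem:deconv}, $\delta\le C\Lambda^{1-s}$ and $\Lambda^n\le M$. \qed
\end{pf}

\begin{remark}[Prediction]\label{rem:pred}
Strong convexity gives $|u^{q^*}-\bar u|\le2|E_p|$. By Lemma~\ref{lem:flow} and \eqref{eq:extend}, $\int|E_p|^2\rho\,dx\le C\|p\|_\Omega^2$. The controls and the trajectory of a new agent, whose initial state is drawn from $\rho$ and given, are therefore predicted with mean square error at most $C\Lambda^{2-2s}$.
\end{remark}

\section{On the limits of tracking}\label{sec:lower}
We now give the observer all labels. The plan is to perturb an LQ cost on a cube that no trajectory visits twice. A trajectory that visits the cube at a point $z$ is then a linear function of $z$ and of the gradient of the perturbation at $z$. This reduces IOC to regression with errors in both variables.

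\begin{lemma}[Reduction to regression]\label{lem:red}
Under Assumption~\ref{ass:sys}, there are a quadratic cost $q_0$, a cube $\cC\subset(-1,1)^n$ and positive constants $a_0,c_1,R_0,L_0$, depending only on $(A,B,N)$, with the following property. Let $R\ge R_0$ and $L\ge L_0$. For every $g$ supported in $\cC$ with $\|g\|_{C^s}\le a_0$, there is a density $\rho_g$ such that $(q_0+g,\rho_g)\in\Theta$. The corresponding tracked data can be generated, by a randomization independent of $g$, from $M$ independent copies of
\begin{equation}\label{eq:reg}
(Z+\sigma_1v,\;\nabla g(Z)+\sigma_1v'),\qquad\sigma_1=c_1\sigma.
\end{equation}
Here $Z$ is uniform on $\cC$, the vectors $v,v'$ are standard Gaussian, and all three are independent.
\end{lemma}
\begin{pf}
For $q_0=\frac\gamma2|x|^2$ the maps $\Phi_t^0:=\Phi_t^{q_0}$ are invertible matrices, rational in $\gamma>0$. They satisfy
\[
\Phi_{t+1}^0=(I+BB^TP_{t+1})^{-1}A\Phi_t^0,
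\]
with Riccati matrices $P_{t+1}\succeq\gamma I$. For large $\gamma$ we have $\det(I+BB^TP_{t+1})\ge\det(I+\gamma B^TB)>|\det A|$, so $|\det\Phi_t^0|$ is strictly decreasing in $t$. Hence $\Phi_2^0,\ldots,\Phi_N^0$ are distinct for all but finitely many $\gamma$. Fix such a $\gamma\le1$.

Choose a point of $(-1,1)^n$ that is fixed by none of the matrices $\Phi_r^0(\Phi_t^0)^{-1}$, where $r\ne t$ and $r,t\ge2$. A small closed cube $\cC$ about this point is disjoint from its images under these matrices. Thus the sets $\mathcal D_t=(\Phi_t^0)^{-1}\cC$, $t\ge2$, are disjoint.

Let $\Gamma_t(z,w)\in\mR^{nN}$ be the optimal trajectory for the objective $J_{q_0}+w^Tx_t$, with the initial state chosen so that $x_t=z$. It is well defined and linear in $(z,w)$, since $\Phi_t^0$ is invertible. For small $a_0$ and $z\in\cC$, the trajectory $\Gamma_t(z,\nabla g(z))$ lies outside $\cC$ at all times $r\ge2$ other than $t$. It therefore satisfies \eqref{eq:foc} for $q_0+g$. It is optimal, since $\nabla^2(q_0+g)\succeq0$ for small $a_0$. Likewise, the LQ trajectories starting outside $\bigcup_t\mathcal D_t$ remain optimal.

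The initial state of $\Gamma_t(z,\nabla g(z))$, as a function of $z\in\mR^n$, is a $C^1$-small perturbation of $(\Phi_t^0)^{-1}z$ and equals it outside $\cC$. It thus maps $\cC$ diffeomorphically onto $\mathcal D_t$.

Choose $R_0$ such that $\mB_{R_0-1}$ contains all the sets $(\Phi_t^0)^{-1}\Omega$, and let $\rho_0$ be uniform on $\mB_{R_0}$. Define $\rho_g$ as follows. Draw $x$ from $\rho_0$. If $x\in\mathcal D_t$ for some $t$, replace it by the initial state of $\Gamma_t(Z,\nabla g(Z))$, with an independent $Z$. For small $a_0$ we have $\frac12\rho_0\le\rho_g\le2\rho_0$. By \eqref{eq:back}, the inverse end-point map for $q_0+g$ is $C^1$-close to $(\Phi_N^0)^{-1}$, and so maps $\Omega$ into $\mB_{R_0}$. The final density is therefore bounded below on $\Omega$. Hence $(q_0+g,\rho_g)\in\Theta$ for a suitable $L_0$.

The event $x\in\mathcal D_t$ does not depend on $g$, and neither does the trajectory of an agent outside these sets. Put $c_1=1/\max_t\|\Gamma_t\|$. For an agent in $\mathcal D_t$, apply $\Gamma_t$ to \eqref{eq:reg} and add independent Gaussian noise with covariance $\sigma^2I-\sigma_1^2\Gamma_t\Gamma_t^T\succeq0$. The result has the law of that agent's measurements. \qed
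\end{pf}

An oscillating $g$ need not be hard to distinguish from zero in \eqref{eq:reg}, since $|\nabla g|^2$ affects the variance of the second component. We therefore compare $g$ with $-g$. Even powers of $\nabla g$ then agree, and the following profile makes the odd powers orthogonal to polynomials.

\begin{lemma}\label{lem:bump}
For each integer $k\ge1$ there is a function $\Upsilon$ with $\lceil s\rceil$ continuous derivatives and support in $[-1,1]^n$ such that
\[
\|\nabla^j\Upsilon\|_\infty\le Ck^j\;\;(0\le j\le\lceil s\rceil),\qquad\|\nabla\Upsilon\|_2\ge ck.
\]
Moreover, for $Z$ uniform on $[-1,1]^n$, the vectors $(Z,\nabla\Upsilon(Z))$ and $(Z,-\nabla\Upsilon(Z))$ have the same moments of total degree less than $k$.
\end{lemma}
\begin{pf}
Let $\beta=2\lceil s\rceil+1$ and $k'=(\beta+1)k$. On the cube, put
\[
\Upsilon(z)=\cos(k'\arccos z_1)\prod_{l=1}^n(1-z_l^2)^{\beta/2}.
\]
The $j$th derivative of the first factor is at most $Ck^j(1-z_1^2)^{-j}$. Since $\beta/2>\lceil s\rceil$, this gives the upper bounds, and the derivatives vanish on the boundary.

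Fix $z_2,\ldots,z_n$ and write $z_1=\cos\theta$. Up to factors independent of $\theta$ and $k$, the first component of $\nabla\Upsilon$ is
\[
k'\sin^{\beta-1}\!\theta\,\sin k'\theta-\beta\sin^{\beta-2}\!\theta\,\cos\theta\,\cos k'\theta,
\]
and the others are $\sin^\beta\!\theta\,\cos k'\theta$. Thus $\|\nabla\Upsilon\|_2/k$ is positive for each $k$ and has a positive limit, which gives the lower bound.

Since $\beta$ is odd, each component is an odd trigonometric polynomial with frequencies within $\beta$ of $\pm k'$. Consider a monomial of odd degree $j$ in $\nabla\Upsilon$ and of degree $l$ in $z_1$, where $j+l<k$. After multiplication by the Jacobian $\sin\theta$, it is an even trigonometric polynomial. Its frequencies have modulus at least $k'-\beta j-l-1>0$, so its integral over $[0,\pi]$ is zero. Monomials of even degree in $\nabla\Upsilon$ are unaffected by the change of sign. \qed
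\end{pf}

The proof of the next theorem combines Assouad's method \citep[Ch.~2]{tsybakov} with the Hermite comparison of Gaussian mixtures whose moments match \citep{cailow,wuyang}.

\begin{theorem}[Lower bound for tracked data]\label{thm:lower}
Under Assumption~\ref{ass:sys}, let $s>2$, $R\ge R_0$ and $L\ge L_0$. Then $\cR_{\rm track}\ge c\Lambda^{1-s}$ for all $M\ge4$ and $\sigma\in[0,1]$.
\end{theorem}
\begin{pf}
By Lemma~\ref{lem:red}, it suffices to bound the risk of estimating $\nabla g$ from \eqref{eq:reg}. Put
\[
D=\max\{1,\min\{\sigma^2\Lambda^2,\Lambda\}\},\qquad k=\lceil C_*D\rceil,
\]
where $C_*\ge2$ is fixed below. Divide $\cC$ into $\lceil8\Lambda/D\rceil^n$ equal cells, with centres $z_l$ and half-side $\ell\asymp D/\Lambda$. The probability $\varpi$ that $Z$ falls in a given cell is at most $(D/\Lambda)^n/8$. With $\Upsilon$ from Lemma~\ref{lem:bump}, define
\[
h(z)=a\Lambda^{-s}\Upsilon(z/\ell),\qquad g_\epsilon=\sum_l\epsilon_lh(\cdot-z_l),
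\]
for signs $\epsilon_l=\pm1$. The constant $a>0$ is chosen small after $C_*$.

Since $k/\ell\asymp\Lambda$, we have $\|\nabla^jg_\epsilon\|_\infty\le Ca\Lambda^{j-s}$ for $j\le\lceil s\rceil$. Interpolation gives $\|g_\epsilon\|_{C^s}\le Ca\le a_0$. Moreover,
\begin{equation}\label{eq:sep}
\varpi^{-1}\|\nabla h\|_2^2\ge ca^2\Lambda^{2-2s}.
\end{equation}

We also reveal the cell containing each $Z$. Let $P_\pm$ be the law of \eqref{eq:reg} given a cell with sign $\pm1$, and let $d_H^2=\int(\sqrt{dP_+}-\sqrt{dP_-})^2$. Changing one sign changes the law of the sample by at most $M\varpi d_H^2$ in squared Hellinger distance. We claim that
\begin{equation}\label{eq:claim}
M\varpi d_H^2\le1/4.
\end{equation}
Given the claim, the total variation distance is at most $1/2$. Under uniform signs, each sign is then guessed wrongly with probability at least $1/4$. An estimate of $\nabla g$ that is closer to the wrong sign on a cell has squared error at least $\|\nabla h\|_2^2$ there. There are $\varpi^{-1}$ cells, so \eqref{eq:sep} proves the theorem.

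It remains to prove \eqref{eq:claim}. One of the inequalities in \eqref{eq:Lambda} is an equality. If $\Lambda^n=M$, the other inequality implies $\sigma\Lambda\le1$. Then $D=1$ and $M\varpi\le1/8$, and the claim follows from $d_H^2\le2$. This includes the case $\sigma=0$.

Otherwise $M=\sigma^2\Lambda^{2s-2+n}e^{\cE}$. The quantity $b=\|\nabla h\|_\infty/\sigma_1$ satisfies $b\le Ca\Lambda^{1-s}/\sigma$, and hence
\begin{equation}\label{eq:budget}
M\varpi b^2\le Ca^2D^ne^{\cE}.
\end{equation}
If $\sigma\Lambda\le1$, then $D=1$ and $\cE\le2$. The squared Hellinger distance is at most the Kullback--Leibler divergence, which by convexity is at most $2b^2$. So \eqref{eq:claim} holds for small $a$.

Finally let $\sigma\Lambda>1$. Then $\cE=D\log(e+\sigma^2\Lambda)$, and $b\le1$ for small $a$. After centring and scaling, $P_\pm$ is the standard Gaussian law on $\mR^{2n}$ convolved with the law of
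\[
X_\pm=(Z',\pm\nabla h(Z'))/\sigma_1,
\]
where $Z'$ is uniform on $[-\ell,\ell]^n$. We have $|X_\pm|\le r:=1+\sqrt n\,\ell/\sigma_1$. Considering separately $\sigma^2\Lambda\le1$ and $\sigma^2\Lambda>1$ shows that
\[
r^2\le2+\frac{CD^2}{\sigma^2\Lambda^2}\le\frac{C_3D}{e+\sigma^2\Lambda},
\]
with $C_3$ independent of $C_*$ and $a$. Set $C_*=\max\{2,4e^2C_3\}$, so that
\begin{equation}\label{eq:k}
4e^2r^2/k\le(e+\sigma^2\Lambda)^{-1}.
\end{equation}

Let $p_\pm$ be the two densities, and $\phi$ the standard Gaussian density. The equal mixture of $X_+$ and $X_-$ is centred, so Jensen's inequality gives $p_++p_-\ge2e^{-r^2/2}\phi$. Expand $(p_+-p_-)/\phi$ in Hermite polynomials. The terms of degree less than $k$ vanish by Lemma~\ref{lem:bump}, and thus
\begin{align*}
d_H^2&\le\int\frac{(p_+-p_-)^2}{p_++p_-}\\
&\le\frac{e^{r^2/2}}2\sum_{j\ge k}\frac{|\mE X_+^{\otimes j}-\mE X_-^{\otimes j}|^2}{j!}.
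\end{align*}
Now $|X_+^{\otimes j}-X_-^{\otimes j}|\le2bjr^{j-1}$. Using $j^2\le4^j$, $j!\ge(j/e)^j$ and \eqref{eq:k}, which also gives $r^2/2\le k$, we obtain
\begin{align*}
d_H^2&\le2b^2e^{k}\sum_{j\ge k}\Big(\frac{4er^2}{k}\Big)^j\\
&\le4b^2(e+\sigma^2\Lambda)^{-k}\le4b^2e^{-2\cE}.
\end{align*}
By \eqref{eq:budget} and $D\le\cE$, it follows that $M\varpi d_H^2\le Ca^2D^ne^{-\cE}\le Ca^2$. This proves \eqref{eq:claim} for small $a$. \qed
\end{pf}

\section{Minimax rates and discussions}\label{sec:rates}
Theorems~\ref{thm:upper} and~\ref{thm:lower} together solve Problem~\ref{pro:main}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:sys} hold, and let $\Theta$ be defined by Assumptions~\ref{ass:cost} and~\ref{ass:pe} with $s>2$, $R\ge R_0$ and $L\ge L_0$. For all $M\ge4$ and all known Gaussian noise levels $\sigma\in[0,1]$,
\[
c\Lambda^{1-s}\le\cR_{\rm track}\le\cR_{\rm snap}\le\cR_{\rm pool}\le C\Lambda^{1-s},
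\]
where $\Lambda$ is given by \eqref{eq:Lambda}. The convex estimator \eqref{eq:est} attains this rate.
\end{theorem}

Put $\gamma_1=(s-1)/n$ and $\gamma_2=1/(2s-4+n)$. Solving \eqref{eq:Lambda} as $M\to\infty$ gives four main regimes. The theorem also covers the transitions between them.
\[
\begin{array}{l|l}
\text{noise level}&\text{order of the risk}\\\hline
\sigma\le M^{-\gamma_1}&M^{-(s-1)/n}\\[2pt]
M^{-\gamma_1}\le\sigma\le M^{-\gamma_2}&(\sigma^2/M)^{\frac{s-1}{2s-2+n}}\\[2pt]
\sigma=M^{-\gamma},\;0<\gamma<\gamma_2&(\sigma/\sqrt{\log M})^{s-1}\\[2pt]
\sigma>0\text{ fixed}&(\log\log M/\log M)^{s-1}
\end{array}
\]

The second line is the classical regression rate \citep{tsybakov} for a function of smoothness $s-1$. It is the rate one would obtain by measuring $\nabla\bar q$ directly at $M$ known points, with noise $\sigma$. Since $\gamma_2<1/n$, this regime includes noise far above the spacing $M^{-1/n}$ between agents. For example, take $n=2$, $s=3$ and $\sigma=M^{-1/4}$. A ball of radius $\sigma$ in $\Omega$ then contains on average a number of order $\sqrt M$ of the final states. Nevertheless, the pooled data determine $\nabla\bar q$ with error of order $M^{-1/2}$.

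The last line shows that a fixed noise level makes nonparametric recovery logarithmically slow, and that perfect tracking does not remedy this. There is no conflict with the gap between labelled and shuffled regression in \citep{rigolletweed}. In that model the covariates are exact, whereas here all states, including the initial ones, are measured by the same noisy sensor.

\begin{remark}
Theorem~\ref{thm:main} compares worst-case risks for a fixed system and horizon. Its constants depend on the system, and in particular on the conditioning of $G_N$, whose role was pointed out in \citep{zhangringh}. The theorem makes no comparison within the finite-dimensional LQ subclass. The programs \eqref{eq:est} are infinite-dimensional and use $s,L,R,\sigma$. We have not analysed their discretization or tested them numerically.
\end{remark}

\section{Conclusions}\label{sec:conclusion}
We have determined the minimax rate for recovering a smooth state cost from a population of non-interacting optimal agents with linear dynamics, under Assumptions~\ref{ass:sys}--\ref{ass:pe} and for every known Gaussian noise level in $[0,1]$. For sufficiently large class bounds, labelled trajectories, unpaired snapshots and pooled measurements give the same rate, and a convex estimator attains it from the pooled measurements. The upper bound uses optimality to remove the labels from the objective, and controllability to recover the unactuated components of the gradient. The lower bound shows that the remaining error is already present when all labels are known. It remains open whether labels stay irrelevant for the rate when the control cost is unknown, or when the agents interact through an unknown potential.

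\end{document}
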